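# Crossvalidation of the shrunken centroid classifier under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two normal groups with a common nonsingular covariance matrix, $p$ variables, and $n$ observations in each group. The classifier is the maximum likelihood classifier with soft thresholding of the $t$ statistics at a level $\Delta$, that is, shrunken centroids. Crossvalidation leaves out one observation from each group at a time. We prove that it estimates the probability of correct classification with mean absolute error at most $C\{\log(np)+\Delta^2\}^{13/2}/\sqrt n$. Nothing further is assumed about the means or the covariance matrix. This bounds the overshoot when the threshold is chosen from a fixed grid. For hard thresholding the bound is false: with $p\ge n^{13}$ independent noise variables the overshoot has order $n^{-1/4}$, and we find its constant.

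**Contents.** 1 Introduction. 2 Soft thresholding. 3 Adding a pair. 4 Cancellation. 5 Estimating POCC: proof of the theorem. 6 Hard thresholding. 7 Summary.

## 1 Introduction

A microarray study seldom has patients to spare for a test set. The same samples are used to select genes, to build the classifier, and to estimate its probability of correct classification (POCC) by crossvalidation. How far the last number can be believed has long been debated (Braga-Neto and Dougherty (2004), Varma and Simon (2006)).

Jensen (2006) studies the thresholded maximum likelihood classifier for independent variables. When the threshold is chosen to maximize the crossvalidated POCC, the maximum exceeds the true value by an *overshoot*. A heuristic calculation for a smooth version of the estimate leads him to the order $1/\sqrt n$, and he ends by asking for rules of thumb. He also points out that independence is often unrealistic.

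Theory for this classifier typically assumes independent variables (Donoho and Jin (2009), Ingster et al. (2009)) or restricts the eigenvalues of the correlation matrix (Fan and Fan (2008), Bak et al. (2015)). General results on crossvalidation take some form of stability as a hypothesis (Rogers and Wagner (1978), Devroye and Wagner (1979), Bayle et al. (2020)). High dimensional results such as Rad et al. (2020) and Patil et al. (2021) concern penalized regression with $p$ proportional to $n$. We know of no earlier bound for shrunken centroids that allows arbitrary correlation, arbitrary means, and $p$ exponential in a power of $n$. Theorem 1 gives such a bound for two normal groups of equal size, at the rate $1/\sqrt n$ up to logarithms.

The difficulty is that correlation destroys uniform stability. A large block of nearly identical genes may cross the threshold when one sample is removed. Negatively correlated genes may also cancel, so that a small change in their coefficients turns the classifier around. We attach to each training set a radius measuring its distance from these situations, and prove that the radius is rarely small, whatever the covariance matrix.

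Several tools are borrowed. Identity (9) goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979). Rotation between two independent normal vectors is due to Maurey and Pisier (Pisier (1986)), and Kane (2011) uses it to bound noise sensitivity. Lemma 5 is a relative of the inequality of Nazarov (2003).

## 2 Soft thresholding

Let $x_1,\dots,x_n\sim N_p(\mu,\Sigma)$ and $y_1,\dots,y_n\sim N_p(\nu,\Sigma)$ be independent, with $n\ge3$ and $\Sigma$ nonsingular. Let $s_j^2$ be the pooled variance estimate and $t_j=(\bar y_j-\bar x_j)/\sqrt{2s_j^2/n}$. A new observation $z$ is assigned to group 2 when

$$D(z)=\sum_{j=1}^p\Big(z_j-\frac{\bar x_j+\bar y_j}2\Big)\frac{\bar y_j-\bar x_j}{s_j^2}\,w(t_j)\tag{1}$$

is positive, and to group 1 when it is negative. Until Section 6 we use the soft threshold $w(t)=(1-\Delta/|t|)_+$. By Proposition 5 of Jensen (2006), this is the classifier of Tibshirani et al. (2003) with no constant added to $s_j$.

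Let $\mathrm{POCC}(\Delta)$ be the probability of correct classification given the training data, averaged over the two groups. Let $D^{(i)}$ be (1) computed without the pair $(x_i,y_i)$, with means, variances and gene selection all redone. Define

$$\mathrm{CV}(\Delta)=\frac1{2n}\sum_{i=1}^n\big\{1(D^{(i)}(x_i)<0)+1(D^{(i)}(y_i)>0)\big\}.$$

A classifier with no selected variables is counted as correct with weight $\frac12$. Leaving out a pair avoids the bias caused by unequal group sizes (Jensen (2006), Section 2.2).

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge3$, $p$, $\mu$, $\nu$, nonsingular $\Sigma$, and $\Delta\ge0$,*

$$E\,|\mathrm{CV}(\Delta)-\mathrm{POCC}(\Delta)|\le C\,\frac{\ell^{13/2}}{\sqrt n},\qquad \ell=\log(np)+\Delta^2 .$$

For $\Delta^2=O(\log p)$ the error thus tends to zero whenever $\log p=o(n^{1/13})$, even if all the variables are selected.

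**Corollary 2.** *Let $\mathcal G$ be a fixed set of $m$ thresholds, and let $\ell$ correspond to the largest. For any data dependent $\hat\Delta\in\mathcal G$,*

$$E\,|\mathrm{CV}(\hat\Delta)-\mathrm{POCC}(\hat\Delta)|\le Cm\,\ell^{13/2}/\sqrt n .$$

*If $\hat\Delta$ maximizes $\mathrm{CV}$ over $\mathcal G$, then also*

$$E\big\{\max_{\Delta\in\mathcal G}\mathrm{POCC}(\Delta)-\mathrm{POCC}(\hat\Delta)\big\}\le 2Cm\,\ell^{13/2}/\sqrt n .$$

*Proof.* The two quantities inside the expectations are at most one and two times $\sum_{\Delta\in\mathcal G}|\mathrm{CV}(\Delta)-\mathrm{POCC}(\Delta)|$. □

### 2.1 Notation

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We may assume that $n\ge C_0\ell^{13}$ with $C_0$ large, since otherwise Theorem 1 is trivial.

Rescaling a variable does not change (1), so we take $\Sigma=AA^\top$ with unit rows $a_j$. Put $e=(\nu-\mu)/2$ and $b_j=(a_j,e_j)\in\mathbb R^{p+1}$. Write $x_i=\mu+A\xi_i^x$ and $y_i=\nu+A\xi_i$, and let $X_i=(\xi_i-\xi_i^x)/\sqrt2$. For a training set of $k\in\{n-2,n-1,n\}$ pairs,

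$$d=\sqrt{k/2}\,(\bar y-\bar x)=\theta+AZ,\qquad \theta=\kappa e,\quad \kappa=\sqrt{2k},\quad Z=k^{-1/2}\sum_i X_i .$$

Furthermore $s_j^2=f^{-1}\sum_{l\le f}\langle a_j,G_l\rangle^2$, where $f=2k-2$ and the $G_l$ are the Helmert contrasts of the noise vectors within groups. The vectors $Z,G_1,\dots,G_f$ are independent and standard normal. Define

$$\omega(d,s)=\operatorname{sign}(d)\,\frac{(|d|-\Delta s)_+}{s^2},\qquad U=\sum_j\omega(d_j,s_j)\,b_j,\qquad V=\frac U{|U|},$$

with $V=0$ if $U=0$. This happens only when no variable is selected. When $V\ne0$, a new observation $\nu+A\xi$ is classified correctly if

$$\langle V,(\xi-\zeta,1)\rangle>0.\tag{2}$$

Here $\zeta\sim N(0,I/(2k))$ is the average noise vector, which is independent of $V$.

For a set $J$ of variables let

$$M_J=\sum_J b_jb_j^\top,\qquad H_J=\sum_J a_ja_j^\top,\qquad q_J=\sum_J e_j^2,$$

and let $\|\cdot\|$ be the Frobenius norm. We have $\|\sum\gamma_jb_jb_j^\top\|^2=\sum\gamma_j\gamma_l\langle b_j,b_l\rangle^2$. Hence this norm does not decrease when each $\gamma_j$ is replaced by a number at least $|\gamma_j|$. Also, $\|M_J\|^2$ is superadditive over disjoint sets, and $\|M_J\|\ge1$ for nonempty $J$. From the Gram matrix of the $b_j$ we get

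$$\Big|\sum_J g_jb_j\Big|^2\le\|M_J\|\sum_J g_j^2,\qquad \max(\|H_J\|,q_J)\le\|M_J\|\le\|H_J\|+q_J.\tag{3}$$

The *gap* of variable $j$ is $r_j=|d_j|-\Delta s_j$. For $J=\{j:r_j>x\}$ we write $N(x)=\|M_J\|$, $H(x)=H_J$ and $q(x)=q_J$. Finally, put

$$u=C_1\ell^{3/2}/\sqrt n,$$

where $C_1$ is a sufficiently large absolute constant.

We use three standard facts about a standard normal vector $Z$. See Ledoux (2001) for the first two and Gebelein (1941) for the third.

* **(G1)** If $P(Z\in E)\ge n^{-2}$, then $Z$ is within distance $C\sqrt{\log n}$ of $E$ with probability greater than $1-n^{-2}$.
* **(G2)** Conditionally on $Z$ belonging to a convex set, a vector valued Lipschitz function satisfies $E|F-EF|^2\le E\|\nabla F\|^2$. A real $\Lambda$-Lipschitz function exceeds its mean by $x\Lambda$ with probability at most $e^{-x^2/2}$.
* **(G3)** If two standard normal vectors are jointly normal with cross covariance $\rho I$, then functions of them have correlation at most $|\rho|$ in absolute value.

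## 3 Adding a pair

We show that one more pair changes $U$ by at most $uN(-u)$. The delicate part is that the distribution of $s_j$ changes with the sample size. The resulting shift in each coefficient is tiny, but it is summed over $p$ variables. It is harmless because it is odd in $d_j$.

**Lemma 3.** *Assume $|\theta_j|\le1$ for all $j$. Let $g$ be odd, 1-Lipschitz, and zero on $[-\Delta_0,\Delta_0]$. Put $h=\ell/\sqrt n$ and $N^+=\|M_{\{j:|d_j|>\Delta_0-h\}}\|$. Then, with probability at least $1-C/n$,*

$$\Big|\sum_jg(d_j)b_j\Big|\le C\sqrt n\,N^+ .$$

*Proof.* Call the sum $F(Z)$. If $N^+=0$ then $F=0$, and otherwise $1\le N^+\le2p$. For powers of two $r\le4p$ let

$$E_r=\{N^+\le r,\ \max_j|d_j|\le C\sqrt\ell\}.$$

It suffices to prove that $P(E_r,\ |F|>C\sqrt n\,r)\le2n^{-2}$. We may therefore assume $P(E_r)>2n^{-2}$.

The set

$$K=\Big\{Z:\ \Big\|\sum_j(|d_j|-\Delta_0+h)_+\,b_jb_j^\top\Big\|\le C\sqrt\ell\,r\Big\}$$

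is convex and contains $E_r$. On $K$ we have

$$\|\nabla F\|\le\|M_{\{|d_j|\ge\Delta_0\}}\|\le C\sqrt\ell\,r/h=Cr\sqrt{n/\ell}.$$

Let $\bar F$ be the mean of $F$ given $K$. By (G2), $|F-\bar F|\le C\sqrt n\,r$ on a set $E'\subset E_r$ with $P(E_r\setminus E')\le n^{-2}$.

It remains to bound $\bar F$. Since $P(E')\ge n^{-2}$, (G1) gives $Z,Z^*\in E'$ with $|Z+Z^*|\le C\sqrt\ell$. As $g$ is odd,

$$g(d_j)+g(d_j^*)=\gamma_j(d_j+d_j^*)=\gamma_j\langle b_j,(Z+Z^*,2\kappa)\rangle,$$

where $|\gamma_j|\le1$, and $\gamma_j=0$ unless $|d_j|$ or $|d_j^*|$ exceeds $\Delta_0$. Thus $\|\sum\gamma_jb_jb_j^\top\|\le2r$ and $|F(Z)+F(Z^*)|\le C\sqrt n\,r$. It follows that $|\bar F|\le C\sqrt n\,r$. □

**Proposition 4.** *Add a pair to a training set with $k\in\{n-2,n-1\}$ pairs, and mark the new quantities by a tilde. With probability at least $1-C/n$,*

$$|\tilde U-U|\le u\min\{N(-u),\tilde N(-u)\},\tag{4}$$

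$$\tilde N(-x)\le N(-x-u)\quad\text{and}\quad N(-x)\le\tilde N(-x-u)\quad\text{for all }x\ge0.\tag{5}$$

*Proof.* Let $Y$ be the vector $X_i$ of the new pair and put $Z_\alpha=Z\cos\alpha+Y\sin\alpha$. Then $\tilde Z=Z_\phi$ with $\sin\phi=(k+1)^{-1/2}$. The estimates $\tilde s_j$ use two more contrasts, and $(G_1,\dots,G_{f+2})$ is independent of $\tilde Z$.

With probability at least $1-n^{-2}$, all inner products of the $a_j$ with $Z,Y,G_{f+1},G_{f+2}$ are bounded by $C\sqrt\ell$, and all $s_j,\tilde s_j$ are within $\eta=C\sqrt{\ell/n}$ of 1. On this event $|\tilde s_j-s_j|\le C\ell/n$.

We change first $\kappa$, then $Z$, and then $s$. Consider all the intermediate values of $d_j$, together with all values of $s_j$ in $[1-\eta,1+\eta]$. If $|\theta_j|$ exceeds a large multiple of $\sqrt\ell$, the gap is positive throughout. Otherwise it varies by at most $Ch$, where $h=\ell/\sqrt n$. This proves (5).

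Let $J$ consist of the variables whose gap exceeds $-h$ for one of these values, and put $N_*=\|M_J\|$. Then $N_*\le\min\{N(-u),\tilde N(-u)\}$, and only variables in $J$ contribute below.

*Changing $\kappa$.* The change in $U$ is $(\tilde\kappa-\kappa)\sum_J\gamma_je_jb_j$ with $0\le\gamma_j\le2$. By (3) its length is at most $CN_*/\sqrt n$.

*Changing $Z$.* The change is $\int_0^\phi B_\alpha Y_\alpha\,d\alpha$. Here $Y_\alpha=dZ_\alpha/d\alpha$, and $B_\alpha=\sum s_j^{-2}b_ja_j^\top$ is a sum over the variables selected at $\alpha$, so that $\|B_\alpha\|\le2N_*$. The vector $Y_\alpha$ is standard normal and independent of $B_\alpha$. Hence $Q_\alpha=|B_\alpha Y_\alpha|/\|B_\alpha\|$, with $0/0=0$, satisfies $E\exp(Q_\alpha^2/4)\le\sqrt2$. By convexity so does its average over $\alpha$. The change is therefore at most $C\sqrt{\ell/n}\,N_*$, except with probability $1/n$.

*Changing $s$.* Let $g_j=\omega(\tilde d_j,\tilde s_j)-\omega(\tilde d_j,s_j)$, so that $|g_j|\le C(\sqrt\ell+|\tilde\theta_j|)|\tilde s_j-s_j|$. If $|\tilde\theta_j|>1$ this is at most $C\ell^{3/2}|e_j|/\sqrt n$. By (3), these variables contribute at most $C\ell^{3/2}N_*/\sqrt n$.

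For the variables with $|\tilde\theta_j|\le1$, truncate $s_j$ and $\tilde s_j$ to $[1-\eta,1+\eta]$. This changes nothing on the event above. Condition on $\tilde Z$, with $\max_j|\langle a_j,\tilde Z\rangle|\le C\sqrt\ell$. Then $Eg_j^2\le C\ell/n^2$, and $g_j$ vanishes outside the set $J'$ of these variables having $|\tilde d_j|>\Delta(1-\eta)$. By (G3), the Cauchy–Schwarz inequality and (3),

$$E\Big|\sum_{J'}(g_j-Eg_j)b_j\Big|^2\le\frac{C\ell}{n^2}\sum_{j,l\in J'}|\langle b_j,b_l\rangle|\,|\langle a_j,a_l\rangle|\le\frac{C\ell}{n^2}\|M_{J'}\|^2 .$$

The centred sum is thus at most $C\sqrt{\ell/n}\,N_*$, except with probability $C/n$.

Finally consider the means. The gamma family with shape and rate both equal to $a$ has Fisher information $(\log\Gamma)''(a)-1/a\le a^{-2}$. The laws of $s_j$ and $\tilde s_j$ are therefore within $C/n$ in total variation. Hence $Eg_j=(C/n)\,g(\tilde d_j)$, where $g$ is as in Lemma 3 with $\Delta_0=\Delta(1-\eta)$. That lemma bounds $|\sum(Eg_j)b_j|$ by $CN_*/\sqrt n$, except with probability $C/n$. Adding the contributions gives (4). □

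## 4 Cancellation

Proposition 4 controls the direction $V$ only if $|U|$ is not much smaller than $N(-u)$. In this section we show that it seldom is. We condition on the $s_j$ and assume that $c_j=s_j^{-2}\in[\frac12,2]$ for all $j$, which fails with probability at most $n^{-2}$. Put $\Delta_j=\Delta s_j$.

Call $\tau>0$ *regular* if $N(-\tau)\le2N(\tau)$. This says that the variables within $\tau$ of the threshold do not dominate the selected ones.

**Lemma 5.** *For $\tau\ge1/n$, the probability that $\tau$ is not regular is at most $C\tau\ell^{3/2}$.*

*Proof.* Call the probability $\beta$. Let $Y$ be an independent copy of $Z$, and define $Z_\alpha$ and $Y_\alpha$ as above. For every $\alpha$ these are independent standard normal vectors. Consider $\alpha_i=32\tau i$ for $i=1,\dots,L$, where $L=\lfloor c/(\tau\sqrt\ell)\rfloor$. If $L=0$ there is nothing to prove.

At $\alpha_i$ let $B=\{j:-\tau<r_j\le\tau\}$. If $\tau$ is not regular there, then $\|M_B\|>N_i(-\tau)/2$, where $N_i$ is computed at $\alpha_i$. The gap $r_j$ has velocity $\operatorname{sign}(d_j)\langle a_j,Y_{\alpha_i}\rangle$. Split $B$ into the set $O_i$ with velocity at least $\frac18$, the set with velocity at most $-\frac18$, and the remainder $B_0$.

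Given $Z_{\alpha_i}$, each variable falls in $B_0$ with probability at most $\frac18$. Thus $E\|M_{B_0}\|^2\le\|M_B\|^2/8$, and $\|M_{B_0}\|\le\|M_B\|/2$ with probability at least $\frac12$. The first two sets are exchanged when $Y_{\alpha_i}$ changes sign. Therefore $\|M_{O_i}\|\ge\|M_B\|/4$ with probability at least $\frac14$. Consequently the event

$$\|M_{O_i}\|>N_i(-\tau)/8\tag{6}$$

has probability at least $\beta/4$.

Except with probability $n^{-2}$ we have $|\langle a_j,Z_\alpha\rangle|\le C\sqrt\ell$ for all $j$ and $\alpha$. This also bounds the second derivative of $d_j$. For $c$ small, a variable in $O_i$ then keeps a velocity of at least $\frac1{16}$ up to $\alpha_L$, and has $r_j>\tau$ at all later grid points. The sets $O_i$ are thus disjoint, and

$$S_i=\sum_{l\le i}\|M_{O_l}\|^2\le N_i(-\tau)^2 .$$

Whenever (6) occurs, $S_i\ge1$ and $S_i>\frac{64}{63}S_{i-1}$. Variables in the sets $O_i$ have $|\theta_j|\le C\sqrt\ell$, and hence $|b_j|^2\le2$. This gives $S_L\le4p^2$, so (6) occurs at most $C\ell$ times. Taking expectations, $L\beta/4\le C\ell+Ln^{-2}$. □

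The last coordinate $U_{p+1}$ measures the separation of the groups. Variables selected with the wrong sign reduce it. The next lemma limits this reduction.

**Lemma 6.** *With probability at least $1-C/n$, for all $\tau\in(0,1]$,*

$$U_{p+1}\ge c\,\tau\sqrt{n/\ell}\;q(\tau)-C\sqrt\ell\,N(0).$$

*Proof.* Replacing $b_j$ by $-b_j$ changes none of these quantities, so assume $e_j\ge0$. For $v=\pm1$ let

$$F_v(Z)=\sum_jc_je_j\big(\langle a_j,Z\rangle+v\theta_j-\Delta_j\big)_+ .$$

Then $U_{p+1}=F_1(Z)-F_{-1}(-Z)$. Choose $m_v$ with $P(F_v<m_v)\le1/n\le P(F_v\le m_v)$. By (G1), except with probability $C/n$, there is a point $Z^*$ with $|Z^*+Z|\le C\sqrt\ell$ and $F_v(Z^*)\le m_v\le F_v(Z)$.

In $F_v(Z^*)$ keep only the terms from $J^-=\{j:d_j<-\Delta_j\}$, and drop the positive parts. This gives

$$F_v(Z)\ge F_{-1}(-Z)+(1+v)\sum_{J^-}c_je_j\theta_j+\Big\langle\sum_{J^-}c_je_ja_j,\ Z^*+Z\Big\rangle .$$

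By (3) the last term is at least $-C\sqrt\ell\,N(0)$. The cases $v=1$ and $v=-1$ show that $U_{p+1}+C\sqrt\ell\,N(0)$ is at least each of

$$\kappa\sum_{J^-}e_j^2\qquad\text{and}\qquad F_1(Z)-F_{-1}(Z)=\sum_{d_j>\Delta_j}c_je_j\min(r_j,2\theta_j).$$

Except with probability $1/n$, we have $r_j\ge\theta_j-C\sqrt\ell$ for all $j$. Then $r_j>\tau$ implies $r_j\ge c\tau\theta_j/\sqrt\ell$. Averaging the two bounds proves the lemma. □

**Proposition 7.** *For $u\le x\le1$,*

$$P\{|U|<xN(-x)\}\le Cx\,\ell^{7/2}.$$

*Proof.* By Lemmas 5 and 6 we may assume that $x$ is regular and that the conclusion of Lemma 6 holds. Let $\tau$ be the largest regular number among $x,2x,4x,\dots$ that does not exceed 1. Then $N(0)\le N(-x)\le2N(\tau)$, and the event in question implies $|U|<2xN(\tau)$.

If $q(\tau)\ge N(\tau)/2$, then Lemma 6 and $\tau\ge u$ give $U_{p+1}\ge2N(\tau)$, a contradiction. So $\|H(\tau)\|\ge N(\tau)/2$ by (3). Let $W$ denote the first $p$ coordinates of $U$. We have shown that

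$$|W|<4x\|H(\tau)\|,\qquad\text{and either $2\tau$ is not regular or $\tau>\tfrac12$.}\tag{7}$$

There are at most $C\ell$ possible values of $\tau$. It remains to bound the probability of (7) by $Cx\ell^{5/2}$ for each of them.

Write $Z=Z^0\cos\alpha+Y\sin\alpha$, with $Z^0,Y$ independent standard normal and $\alpha=c\tau/\sqrt\ell$. A superscript 0 marks quantities computed from $Z^0$. Except with probability $n^{-2}$,

$$\max_j|d_j-d_j^0|\le\tau/2 .\tag{8}$$

Put $J=\{j:r_j^0>\tau/2\}$. Under (7) and (8) we have $|W|<4x\|H_J\|$. Moreover, either $3\tau$ is not regular for $Z^0$ or $\tau>\frac12$. This last event depends on $Z^0$ only, and by Lemma 5 it has probability at most $C\tau\ell^{3/2}$.

Now condition on $Z^0$, with $J$ nonempty. Every coefficient $\omega(d_j,s_j)$ is nondecreasing in $d_j$. For $j\in J$ it has slope $c_j\ge\frac12$ on the range (8). For two values $Y,Y^*$ satisfying (8) we therefore have

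$$\langle W(Y)-W(Y^*),\,Y-Y^*\rangle\ge\tfrac12\sin\alpha\;(Y-Y^*)^\top H_J(Y-Y^*).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_J$. There is an $i$ with $i\lambda_i^2\ge\|H_J\|^2/(1+\log p)$. Condition also on the component of $Y$ orthogonal to the first $i$ eigenvectors. By the last display, the values of $Y$ satisfying (8) and $|W|<4x\|H_J\|$ form a subset of $\mathbb R^i$ with diameter at most

$$\frac{16x\|H_J\|}{\lambda_i\sin\alpha}\le\rho\sqrt i,\qquad \rho=Cx\ell/\tau .$$

A ball of radius $\rho\sqrt i$ in $\mathbb R^i$ has standard normal probability at most $\min\{1,(2\rho)^i\}\le2\rho$, by comparison with its volume. Multiplying by $C\tau\ell^{3/2}$ gives $Cx\ell^{5/2}$. □

## 5 Estimating POCC: proof of the theorem

Define the *radius* of a training set by

$$R=\max\big[u,\ \sup\{x\in[0,1]:xN(-x)\le|U|\}\big].$$

Proposition 7 gives $P(R<x)\le Cx\ell^{7/2}$ for $u\le x\le1$, now without conditioning on the $s_j$. Integrating,

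$$E(1/R)\le\Gamma,\qquad \Gamma=C\ell^{9/2}.$$

**Lemma 8.** *If (4) and (5) hold, then $|\tilde R-R|\le u$ and $|\tilde V-V|\le2u/R$. If also $R>u$, then $V$ and $\tilde V$ are both zero or both nonzero. The same holds with the two training sets interchanged.*

*Proof.* Suppose that $x>u$ and $xN(-x)\le|U|$. Then $|\tilde U-U|\le uN(-x)\le(u/x)|U|$, and

$$(x-u)\tilde N(-(x-u))\le(x-u)N(-x)\le|U|-uN(-x)\le|\tilde U| .$$

If $R>u$, let $x$ increase to $R$. This gives $\tilde R\ge R-u$ and the statements about $V$. If $R=u$, both $\tilde R\ge R-u$ and $|\tilde V-V|\le2u/R$ are trivial. The rest follows because (4) and (5) are symmetric. □

*Proof of Theorem 1.* By symmetry it suffices to treat group 2. For a unit vector $v$ let $I(v,\xi)=1\{\langle v,(\xi,1)\rangle>0\}$, and let $I(0,\xi)=\frac12$. Put $\pi(v)=EI(v,\xi)$ and $\varepsilon(v,\xi)=I(v,\xi)-\pi(v)$.

For a unit vector with last coordinate $\sin\vartheta$, where $|\vartheta|$ is at most a right angle, we have $\langle v,(\xi,1)\rangle\sim N(\sin\vartheta,\cos^2\vartheta)$ and $\pi(v)=\Phi(\tan\vartheta)$. It follows that $\pi$ is $C$-Lipschitz and that $P\{|\langle v,(\xi,1)\rangle|\le x\}\le Cx$.

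Let $V,R$ refer to all the pairs, $V_i,R_i$ to the data without pair $i$, and $V_0,R_0$ to the data without pairs 1 and 2. Dropping $\zeta$ from (2) changes a classification with probability at most $C/\sqrt n$. It is therefore enough to bound the mean absolute value of

$$T=\frac1n\sum_iI(V_i,\xi_i)-\pi(V).$$

We weight each term by the square root of its radius. Let $g_i=\sqrt{R_i}\,\varepsilon(V_i,\xi_i)$, and for $i=1,2$ let $g_i^0=\sqrt{R_0}\,\varepsilon(V_0,\xi_i)$. Both $g_i$ and $g_i^0$ have mean zero given all pairs but the $i$th. Also, $g_1^0$ does not depend on pair 2, and $g_2^0$ does not depend on pair 1. Hence

$$E(g_1g_2)=E\{(g_1-g_1^0)(g_2-g_2^0)\}.\tag{9}$$

For $i=1,2$, the vector $\xi_i$ is independent of $(V_0,V_i)$. Thus $|\langle V_i-V_0,(\xi_i,1)\rangle|\le C\sqrt\ell\,|V_i-V_0|$, except with probability $1/n$. By Proposition 4 and Lemma 8, except with probability $C/n$, the values $I(V_i,\xi_i)$ and $I(V_0,\xi_i)$ can differ only on the event

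$$\mathcal E_i=\{R_0=u\}\cup\{V_0\ne0,\ |\langle V_0,(\xi_i,1)\rangle|\le C\sqrt\ell\,u/R_0\},$$

and

$$|g_i-g_i^0|\le Cu/\sqrt{R_0}+\sqrt{R_0}\,1(\mathcal E_i).$$

Given pairs $3,\dots,n$, the events $\mathcal E_1$ and $\mathcal E_2$ are independent, each with probability at most $C\sqrt\ell\,u/R_0$. Since $|g_i|,|g_i^0|\le1$, (9) gives $E(g_1g_2)\le C\ell u^2\Gamma+C/n$. By exchangeability the average $\bar g$ satisfies $E\bar g^2\le C\ell u^2\Gamma$.

Lemma 8 also shows that, for each $i$ and except with probability $C/n$,

$$\big|I(V_i,\xi_i)-\pi(V)-g_i/\sqrt R\big|\le|\pi(V_i)-\pi(V)|+\big|1-\sqrt{R_i/R}\big|\le Cu/R .$$

The left side never exceeds $2/\sqrt u\le2n^{1/4}$. By the Cauchy–Schwarz inequality,

$$E|T|\le\{E\bar g^2\,E(1/R)\}^{1/2}+Cu\Gamma+Cn^{-3/4}\le C\sqrt\ell\,u\,\Gamma\le C\ell^{13/2}/\sqrt n .\qquad\square$$

## 6 Hard thresholding

We now take $w(t)=1(|t|\ge\Delta)$ in (1). Discontinuous rules, such as the majority vote, are known to give crossvalidation a large variance (Nachum et al. (2026)). Here the effect appears for independent noise variables, where $\mathrm{POCC}=\frac12$ and the overshoot is $\max_\Delta\mathrm{CV}(\Delta)-\frac12$. Let $\varphi$ be the standard normal density.

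**Theorem 9.** *Let $\mu=\nu$ and $\Sigma=I$, and let $\mathcal G$ be a fixed finite set of positive thresholds. For hard thresholding, as $n\to\infty$ with $p\ge n^{13}$,*

$$n^{1/4}E\Big\{\max_{\Delta\in\mathcal G}\mathrm{CV}(\Delta)-\frac12\Big\}\to E\max_{\Delta\in\mathcal G}\sigma(\Delta)Z_\Delta,\qquad \sigma(\Delta)^2=\frac{\Delta^2\varphi(\Delta)}{8\pi^{3/2}\{\Delta\varphi(\Delta)+\Phi(-\Delta)\}},$$

*where the $Z_\Delta$ are independent standard normal variables. The limit is positive when $\mathcal G$ has at least two points.*

*Proof.* Constants may now depend on $\mathcal G$. Consider first a single variable. Put $X_i^*=(\xi_i+\xi_i^x)/\sqrt2$. Let $\omega_i=(t/s)1(|t|\ge\Delta)$ and the average $\bar X^*_{(i)}$ be computed without pair $i$. Up to a common positive factor, the contributions to $D^{(i)}(y_i)$ and $-D^{(i)}(x_i)$ are

$$(A_i\pm B_i)/\sqrt2,\qquad A_i=\omega_iX_i,\quad B_i=\omega_i(X_i^*-\bar X^*_{(i)}).$$

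They have mean zero and, for large $n$, bounded moments of any fixed order. Their variance tends to $v(\Delta)=2\{\Delta\varphi(\Delta)+\Phi(-\Delta)\}$. Changing the sign of all the $X_i^*$ shows that the $A$s are uncorrelated with the $B$s.

Let $t_0$ and $\omega_0$ be computed from pairs $3,\dots,n$, and let $E_0$ be the conditional mean given these pairs. For thresholds $\Delta,\Delta'$, conditional independence gives

$$E\{A_1(\Delta)A_2(\Delta')\}=E(\alpha_\Delta\alpha_{\Delta'}),\qquad \alpha_\Delta=E_0\{\omega_1(\Delta)X_2\}.$$

Except with probability $O(n^{-10})$, the statistics without pair 1 satisfy

$$t=t_0+X_2/\sqrt n+O(n^{-1}\log^2n),\qquad s=1+O(n^{-1/2}\log n).$$

Using $E\{X_21(X_2>a)\}=\varphi(a)$, we find that, in mean square,

$$\alpha_\Delta=\Delta\,\varphi\big(\sqrt n(\Delta-|t_0|)\big)+O(n^{-1/2}\log^3n).$$

The density of $t_0$ tends uniformly to $\varphi$, and $\int\varphi^2=1/(2\sqrt\pi)$. Therefore

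$$E(\alpha_\Delta\alpha_{\Delta'})=1(\Delta=\Delta')\,\frac{\Delta^2\varphi(\Delta)}{\sqrt{\pi n}}+o(n^{-1/2}).$$

The leading terms of the expansion do not involve $X_2^*$, so $E_0(\omega_1X_2^*)=O(n^{-1/2}\log^3n)$ in mean square. Hence $E(\omega_1\omega_2X_1^*X_2^*)=o(n^{-1/2})$. In $E(\omega_1\omega_2X_1^*\bar X^*_{(2)})$ we may replace $\omega_2$ by $\omega_0$ with error $o(n^{-1/2})$, because $E(\omega_2-\omega_0)^4\to0$. What remains is $O(1/n)$, as is the term containing both averages. Thus $E\{B_1(\Delta)B_2(\Delta')\}=o(n^{-1/2})$. Scores from different pairs consequently have correlation

$$1(\Delta=\Delta')\,\frac{\Delta^2\varphi(\Delta)}{2v(\Delta)\sqrt{\pi n}}+o(n^{-1/2}).\tag{10}$$

Now sum over the $p$ variables and standardize. We use Yurinskii's coupling (Pollard (2002), Chapter 10). It states that a sum of independent centred vectors in $\mathbb R^k$, with third absolute moments adding to $\beta$, is within $3x$ of a normal vector with the same covariance, except with probability $CB(1+|\log B|/k)$, where $B=\beta k/x^3$. Here $k=O(n)$ and $\beta=O(n^{3/2}/\sqrt p)$, so $x=1/n$ gives $B=O(1/n)$. We may thus take the scores to be jointly normal, at a cost of $O(n^{-1}\log n)$ in the mean overshoot.

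For a standard normal score $S$, the function $1(S>0)-\frac12-\varphi(0)S$ is orthogonal to the polynomials of degree at most two. The covariance of two such functions is bounded by the cube of the absolute correlation. Hence $\mathrm{CV}(\Delta)-\frac12$ equals $\varphi(0)$ times the average score, up to $O(n^{-1/2})$ in mean square. The averages are jointly normal, with covariances given by (10). Multiplying (10) by $\varphi(0)^2=1/(2\pi)$ gives the result. □

## 7 Summary

For two normal groups of equal size, leave-a-pair-out crossvalidation estimates the POCC of shrunken centroids to within $1/\sqrt n$, up to a power of $\log(np)+\Delta^2$. This holds for all means and every common nonsingular covariance matrix. The same order bounds the overshoot on a fixed grid and the loss relative to the best threshold in the grid. For hard thresholding the overshoot can have the larger order $n^{-1/4}$, which is a reason to prefer the soft threshold when no test set is available.

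The power $13/2$ has not been optimized, and the bound is not numerically informative at the sample sizes of a typical study. Corollary 2 does not cover maximization over a continuum of thresholds. Whether $n^{-1/4}$, up to logarithms, is also an upper bound for hard thresholding under arbitrary correlation is left open.
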